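# LEARNING STABILIZER-TYPE CONSTRAINTS WITH THE OPTIMAL NUMBER OF PRODUCT SETTINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown $n$-qubit state satisfies $r=n-k\ge1$ independent exact Pauli relations. We show that $\Theta(r2^k+3^k)$ adaptively chosen product-Pauli settings are necessary and sufficient to learn them in the worst case, with absolute constants for all $n$ and $k$. Without feedback the answer is $\Theta(3^n/2^r)$. This replaces a recent separation, which assumes structural certificates on the target, by an unconditional and tight one. For $r\ge(3/2)^k$, product settings are within a constant factor of arbitrary entangling Clifford settings. The main tool is an exposure inequality valid for every subspace of Pauli strings. The same setting count suffices with finitely many copies, and for full tomography. In particular, states prepared by Clifford circuits with $O(\log n)$ single-qubit non-Clifford gates can be learned in polynomial time from single-qubit Pauli measurements, answering a question of Chia, Lai and Lin.

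## 1 INTRODUCTION

The Pauli relations of a quantum state can be learned by Bell sampling or by entangling measurements on single copies (Aaronson & Gottesman, 2008; Montanaro, 2017; Chia et al., 2024; Grewal et al., 2025). Product-Pauli readout is simpler to perform, but it shows a relation only when every nonidentity letter is matched.

Anonymous (2027) showed that feedback from verified relations can overcome this obstacle. Their Theorem 1 separates an adaptive policy from uniform random settings, provided that the policy's proposals satisfy certain certificates at every reachable stage. They verify these certificates for GHZ states. We ask the unconditional question: *how many product settings does the hardest target require when feedback is used optimally?*

**The setting count.** For $r$ independent relations and nullity $k=n-r$, the answer is

$$\Theta\big(r\,2^k+3^k\big).$$

Even entangling Clifford measurements pay the first term. The restriction to product measurements adds the second term, which is paid once in total and not once per relation.

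**Comparison with stronger access.** An $O(n2^k)$ setting bound was known for global Clifford measurements (Chia et al., 2024), and was recently obtained at logarithmic circuit depth (Cho et al., 2026). For $r\ge(3/2)^k$ we reach it with no entangling gate, and prove it optimal. Appendix E discusses earlier work and the ideas we take from it.

**Contributions.** **(1) A policy for every target.** A polynomial-time rule attains the bound above without certificates, a family promise, or knowledge of $k$. **(2) Matching lower bounds.** No policy does better by more than a constant factor. We also determine the cost of forgoing feedback. **(3) Finite-copy learning.** The same order of settings suffices to learn any pure or mixed state of nullity at most $k$, with no gap assumption on its Pauli expectations.

## 2 PROBLEM FORMULATION: WORST-CASE SETTING COMPLEXITY

We use the model of Anonymous (2027). Pauli strings modulo phase form the space $V_n=\mathbb F_2^{2n}$. Its symplectic form $[u,v]$ vanishes exactly when $u$ and $v$ commute, and a subspace is *isotropic* if its elements commute. Write $v_i\in\{I,X,Y,Z\}$ for the letter of $v$ at site $i$.

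The relation space of a state $\rho$ is the isotropic subspace

$$S=S(\rho)=\{v:\operatorname{Tr}(\rho v)=\pm1\},\qquad r=\dim S,\qquad k=n-r .$$

Each relation carries its sign. For a signed isotropic space $G$, let $\Pi_G$ project onto its joint $+1$ eigenspace. The *code state* of $G$ is $\Pi_G/\operatorname{Tr}\Pi_G$.

**What does a setting reveal?** A setting $s\in\{X,Y,Z\}^n$ measures all strings in

$$M_s=\{v: v_i\in\{I,s_i\}\text{ for all }i\}.$$

Each site imposes one linear equation on $v$. Under *complete extraction*, the learner obtains the signed space $S\cap M_s$. Its verified span and completion time are

$$G_0=0,\qquad G_t=G_{t-1}+(S\cap M_{s_t}),\qquad T=\min\{t:G_t=S\}.$$

Section 4.4 replaces complete extraction by finitely many measured copies.

**What may a policy use?** Our policy uses only $G_t$. Our lower bounds allow a policy to know $r$ and to receive the exact outcome distribution of every setting it queries. A policy is *nonadaptive* if its possibly random sequence of settings does not depend on the target.

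## 3 METHOD: EXCLUDING KNOWN RELATIONS

The policy fixes one letter per known generator, in such a way that no known nonzero relation can be measured. It draws all other letters at random.

> **Algorithm 1: Pivot compiler.** Input: an isotropic space $G\subseteq V_n$.
>
> 1. Set $F\leftarrow G$ and $A\leftarrow\varnothing$.
> 2. While $F\ne0$:
>    - choose a nonzero $g\in F$ and a site $i\in\operatorname{supp}(g)\setminus A$;
>    - choose $s_i$ to be either letter that anticommutes with $g_i$;
>    - set $A\leftarrow A\cup\{i\}$ and $F\leftarrow\{v\in F:v_i\in\{I,s_i\}\}$.
> 3. Draw $s_i$ independently and uniformly for $i\notin A$, and return $s$.

We call $A$ the set of *pivot sites*. Lemma 1 shows that the site required in step 2 always exists. The computation is Gaussian elimination and takes $O(n^3)$ bit operations. The *pivot policy* obtains $s_{t+1}$ by running Algorithm 1 on $G_t$.

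For example, with $G=\langle Z_1Z_2\rangle$ on two qubits, the compiler may fix $s_1=X$. The settings $XX$, $XY$ and $XZ$ then measure $X_1X_2$, $X_1Y_2$ and $Z_2$. These represent all three nonzero classes of $G^\perp/G$.

## 4 THEORY: HOW MANY SETTINGS ARE NEEDED?

### 4.1 The optimal adaptive cost

**Theorem 1 (Optimal setting complexity).** *There is an absolute constant $C$ such that the following holds for all $1\le r\le n$ and $k=n-r$, under complete extraction.*

*(a) On every state with $\dim S=r$, the pivot policy satisfies*

$$\mathbb ET\le U:=\min\big\{\,r\,3^{k+1},\ \ 5r\,2^k+C\,3^k\,\big\}. \tag{1}$$

*(b) For every policy there is a code state with $\dim S=r$ on which*

$$\mathbb ET\ge\max\big\{\,r\,2^k/e,\ \ 3^{k+1}/2\,\big\}. \tag{2}$$

*The bound $r2^k/e$ holds even if each setting may be an arbitrary Clifford circuit on the $n$ qubits followed by computational-basis readout.*

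In particular, every pure stabilizer state is completed in at most $3n$ expected settings. The explicit bound of Anonymous (2027, Corollary 4) is $18n(1+\log(n-1))+2$ under complete extraction, and concerns GHZ states only.

On a particular structured target, another policy may beat the worst-case bound. Alternating an independent run of that policy with the pivot policy costs at most twice the smaller completion time. Such gains can therefore be kept alongside (1).

### 4.2 An exposure inequality for every subspace

Once the pivots are fixed, progress depends on whether a uniform setting of the remaining sites meets a certain subspace. The next theorem takes the place of target-specific certificates.

**Theorem 2 (Uniform exposure).** *Let $k\ge0$, $\ell\ge1$, $m=k+\ell$ and $b=k+1$. Let $L\subseteq V_m$ be any subspace of dimension $\ell$, and put $p=\Pr(L\cap M_s\ne0)$ for uniform $s\in\{X,Y,Z\}^m$. Then*

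$$1/p\le 3^b, \tag{3}$$

$$1/p\le 12\cdot3^b\,(2/3)^{\ell b/(2m)}, \tag{4}$$

$$1/p\le 2^{b+1}\exp\!\big(\sqrt{b^3/m}\big)\qquad\text{if } m\ge16b. \tag{5}$$

Equality holds in (3) when $L$ is spanned by one string of full weight. By (4), the cost falls geometrically as the number $\ell$ of missing relations begins to grow. By (5), it is $O(2^k)$ once $m$ is of order $b^3$, as it is for a random Clifford basis.

The proof studies a uniformly random element of $L\cap M_s$. Whatever $L$ is, the weight of this element obeys the exponential-moment bounds of a $\mathrm{Binomial}(m,1/2)$ variable over the range we need. This lowers the cost of matching one more site from a factor of three to a factor of about two.

### 4.3 The cost without feedback

**Proposition 1 (Optimal nonadaptive cost).** *For $1\le r\le n$, every nonadaptive policy has $\mathbb ET\ge3^n/2^r$ on some code state with $\dim S=r$. Independent uniform settings achieve $\mathbb ET\le6\cdot3^n/2^r$ on every state with $\dim S=r$.*

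Since $3^n/2^r=3^k(3/2)^r$, feedback improves the worst-case cost by a factor of exactly

$$\Theta\!\left(\frac{(3/2)^r}{1+r(2/3)^k}\right).$$

### 4.4 Finite copies and full tomography

Finitely many copies cannot distinguish an exact relation from a nearly exact one. The learner must therefore tolerate approximate relations in its span. The pivot compiler does so because its progress guarantee does not require $G\subseteq S$.

**Theorem 3 (Finite-copy learning).** *Let $0\le k<n$, $r=n-k$, $0<\varepsilon<1/4$ and $0<\delta\le1/3$ be given. There is an algorithm that makes only product-Pauli measurements on single copies and has the following guarantee. For every state $\rho$ with $\dim S(\rho)\ge r$, with probability at least $1-\delta$, it outputs*

1. *a signed isotropic space $\widehat G\supseteq S(\rho)$ with $\operatorname{Tr}(\Pi_{\widehat G}\rho)\ge1-\varepsilon$, and*
2. *a description of a state $\widehat\rho$ with $\frac12\|\widehat\rho-\rho\|_1\le\varepsilon$.*

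*It uses at most $H+3^k$ settings, where $H=O(r2^k+3^k\ln(1/\delta))$. With $\Lambda=k+\ln(n/\delta)$, it uses*

$$O\Big(H\big(n+(k+1)^2\Lambda/\varepsilon^2\big)+12^k\Lambda/\varepsilon^2\Big)$$

*copies and time $\mathrm{poly}(n,2^k,1/\varepsilon,\ln(1/\delta))$.*

*Conversely, producing either output with probability at least $2/3$ requires a budget of at least $\max\{r2^k/(3e),\,3^k\}$ product-Pauli settings, however many copies are used.*

A state prepared from $|0^n\rangle$ by Clifford gates and $q$ single-qubit non-Clifford gates has nullity at most $2q$ (Chia et al., 2024, Lemma 3). This gives the following.

**Corollary 1.** *For $q=O(\log n)$, such states can be learned to trace distance $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$ from single-qubit Pauli measurements, with adaptivity only between copies.*

This answers the question about single-qubit measurements in Section 5 of Chia et al. (2024).

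## 5 DISCUSSION

The verified span is enough memory for optimal acquisition. A policy that only excludes known relations matches, up to a constant, every policy that sees full outcome distributions.

Our optimality claims concern settings. We do not claim that the copy count of Theorem 3 is optimal, and we have not optimized $C$. The results assume noiseless readout.

## GUIDE TO THE APPENDICES

| Question | Result and location |
|---|---|
| How often does a random setting meet a subspace? | Appendix A: Theorem 2 |
| How quickly does the policy finish? | Appendix B: Theorem 1(a) and a tail bound |
| Why can no policy do better? | Appendix C: Theorem 1(b), Proposition 1, and the converse in Theorem 3 |
| What changes with finitely many copies? | Appendix D: the algorithm of Theorem 3 |
| What was known? | Appendix E |

## A THE WEIGHT OF A RANDOM EXPOSED RELATION

### A.1 Releasing sites

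Fix $L\subseteq V_m$ as in Theorem 2. For $J\subseteq[m]$, define

$$K_J(s)=\{v\in L: v_i\in\{I,s_i\}\text{ for all }i\notin J\},\qquad w_J(v)=|J\cap\operatorname{supp}v|.$$

The space $K_J$ depends only on the letters outside $J$, and $K_\varnothing=L\cap M_s$. Counting linear equations gives

$$|K_\varnothing|\le|K_J|\le2^{|J|}|K_\varnothing|,\qquad \dim K_J\ge\ell-(m-|J|)=|J|-k. \tag{A.1}$$

Draw $s$ uniformly, and then draw $P$ uniformly from $K_\varnothing(s)$, zero included. Let $w$ be the weight of $P$. Note that $\Pr(P\ne0)\le p$.

**Proposition 2 (Weight moments).** *We have*

$$\mathbb E\,3^{w_J(P)}\le2^{|J|}\quad\text{for every }J, \tag{A.2}$$

$$\mathbb E\big[\mathbf 1_{P\ne0}\,3^{w_J(P)}\big]\ge\tfrac12\quad\text{if }|J|=b, \tag{A.3}$$

$$\mathbb E\,3^{w}\le2^\ell . \tag{A.4}$$

*Proof.* Define a probability distribution on $L$ by

$$\mu_J(v)=\mathbb E_s\frac{\mathbf 1\{v\in K_J\}}{|K_J|}.$$

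Then $\mu_\varnothing$ is the law of $P$. A fixed $v$ is matched on $J$ with probability $3^{-w_J(v)}$, independently of $K_J$. Therefore

$$\mathbb E_s\frac{\mathbf 1\{v\in K_\varnothing\}}{|K_J|}=3^{-w_J(v)}\mu_J(v).$$

Comparing the denominator with $|K_\varnothing|$ by (A.1) yields

$$\mu_J(v)\ \le\ 3^{w_J(v)}\mu_\varnothing(v)\ \le\ 2^{|J|}\mu_J(v).$$

Summing the right inequality over $v$ proves (A.2). If $|J|=b$, then $|K_J|\ge2$ always, so $\mu_J(0)\le1/2$. Summing the left inequality over $v\neq0$ then proves (A.3). Finally, $\mu_\varnothing(v)\le\Pr(v\in M_s)=3^{-\operatorname{wt}v}$ for each of the $2^\ell$ elements of $L$, which proves (A.4). □

### A.2 Proof of Theorem 2

*Proof of (3).* Fix $J$ of size $b$ and condition on the letters outside $J$. By (A.1), $K_J$ contains a nonzero string. The letters in $J$ match it with probability at least $3^{-b}$.

*An averaged inequality.* Maclaurin's inequality states that, for nonnegative $x_1,\dots,x_m$, the average of $\prod_{i\in J}x_i$ over sets of size $b$ is at most $(\frac1m\sum_ix_i)^b$. Take $x_i=3$ on the support of $P$ and $x_i=1$ elsewhere. Averaging (A.3) over $J$ gives

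$$\tfrac12\le\mathbb E\Big[\mathbf 1_{P\ne0}\,(1+2w/m)^b\Big]. \tag{A.5}$$

*Proof of (4).* Put $\gamma=b/(2m)\le1/2$. Since $\frac12\ln3<\frac23$,

$$(1+2w/m)^b=3^b\Big(1-\frac{2(m-w)}{3m}\Big)^b\le3^b\,\big(3^{w-m}\big)^{\gamma}.$$

Insert this in (A.5), and apply Hölder's inequality and (A.4). Using $b-m=1-\ell$, we get

$$\tfrac12\le3^b\,p^{1-\gamma}\big(2^\ell3^{-m}\big)^\gamma=(3^bp)^{1-\gamma}\big(3\,(2/3)^\ell\big)^\gamma .$$

Hence

$$(3^bp)^{-1}\le2^{1/(1-\gamma)}\,3^{\gamma/(1-\gamma)}\,(2/3)^{\ell\gamma/(1-\gamma)}\le12\,(2/3)^{\ell\gamma}.$$

*Proof of (5).* Average (A.2) over a set $J$ that contains each site independently with probability $\theta\in[0,1]$. This gives $\mathbb E(1+2\theta)^w\le(1+\theta)^m$. Writing $e^\lambda=1+2\theta$, we obtain

$$\mathbb E\,e^{\lambda(w-m/2)}\le\cosh(\lambda/2)^m\le e^{\lambda^2m/8}\qquad(0\le\lambda\le\ln3). \tag{A.6}$$

Choose $\lambda=4\sqrt{b/m}$ and $\beta=\frac14\sqrt{b/m}$. Since $m\ge16b$, we have $\lambda\le1$ and $\beta\le1/16$. Also $\lambda\beta=b/m$, so

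$$(1+2w/m)^b=2^b\Big(1+\frac{w-m/2}{m}\Big)^b\le2^b\big(e^{\lambda(w-m/2)}\big)^\beta .$$

Now (A.5), Hölder's inequality and (A.6) give

$$\tfrac12\le2^b\,p^{1-\beta}\,e^{\beta\lambda^2m/8}=2^b\,p^{1-\beta}\exp\!\Big(\tfrac12\sqrt{b^3/m}\Big).$$

By (3), $p^{-\beta}\le3^{b\beta}=\exp\big(\frac{\ln3}{4}\sqrt{b^3/m}\big)$. Multiplying the bounds on $p^{-(1-\beta)}$ and $p^{-\beta}$ proves (5), because $\frac12+\frac{\ln 3}4<1$. □

## B FROM EXPOSURE TO COMPLETION

### B.1 What the compiler guarantees

**Lemma 1 (Pivots).** *Let $G$ be isotropic of dimension $j$. For any choices in Algorithm 1, step 2 can always be carried out, and it runs exactly $j$ times. Let $a_1,\dots,a_j$ be the chosen letters, viewed as single-site strings, and put $W=\langle a_1,\dots,a_j\rangle^\perp$. Then $M_s\subseteq W$ and $G\cap W=0$.*

*Proof.* Let $g^{(x)}\in G$ be the string chosen in iteration $x$. By construction, $[g^{(x)},a_x]=1$ and $[g^{(x)},a_y]=0$ for $y<x$.

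Suppose that at some stage a nonzero $g\in F$ is supported on the current pivot sites. It commutes with all letters chosen so far, so it is a sum of some of them. If $x$ is the largest index in this sum, then $[g^{(x)},g]=1$. This contradicts the isotropy of $G$, so a new site always exists.

Each iteration imposes one equation that is nontrivial on $F$, and so lowers $\dim F$ by one. At termination, $0=F=G\cap W$. The inclusion $M_s\subseteq W$ holds by definition. □

Let $p_k(\ell)$ be the minimum of $p$ in Theorem 2 over all $\ell$-dimensional subspaces of $V_{k+\ell}$.

**Lemma 2 (Progress).** *Suppose that $\dim S\ge r=n-k$. Let $G$ be any isotropic space of dimension $j<r$, not necessarily contained in $S$. For any choices of pivots, the compiled setting satisfies $G\cap M_s=0$ and*

$$\Pr(S\cap M_s\ne0)\ge p_k(r-j).$$

*Proof.* The first claim is Lemma 1. Put $\ell=r-j$. There are $n-j=k+\ell$ nonpivot sites, and $\dim(S\cap W)\ge\ell$. A string of $W$ lies in $M_s$ exactly when it is matched on the nonpivot sites.

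Restrict the strings of $S\cap W$ to those sites. If this map has a nonzero kernel, then $S\cap M_s\neq0$ with certainty. Otherwise its image contains an $\ell$-dimensional subspace of $V_{k+\ell}$, and the definition of $p_k(\ell)$ applies. □

### B.2 Proof of Theorem 1(a)

By Lemma 2, a round with $\dim G_t=j<r$ raises the dimension with conditional probability at least $p_k(r-j)$. Given the earlier history, the number of rounds spent at dimension $j$ is thus dominated by a geometric variable with that parameter. Therefore

$$\mathbb ET\le\sum_{\ell=1}^r\frac1{p_k(\ell)} . \tag{B.1}$$

By (3), this sum is at most $r3^{k+1}$. For the other bound, split it according to $m=k+\ell$.

- **$m<16b$.** By (4), these terms total at most $12\cdot3^b\sum_{\ell\ge1}(2/3)^{\ell/32}=O(3^k)$.
- **$16b\le m<25b^3$.** By (5), each term is at most $2(2e^{1/4})^b$. Since $2e^{1/4}<2.6$, they total at most $50b^3(2.6)^b=O(3^k)$.
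- **$m\ge25b^3$.** By (5), each term is at most $2^{k+2}e^{1/5}<5\cdot2^k$. There are at most $r$ of them.

The sum in (B.1) is therefore at most $U$. □

### B.3 A tail bound

A geometric variable $Y$ with parameter $p$ satisfies

$$\mathbb Ee^{\lambda Y}=\frac{p}{p-(1-e^{-\lambda})}\le\frac1{1-\lambda/p}\le e^{2\lambda/p}\qquad(0\le\lambda\le p/2).$$

By (3), $\lambda=\frac12\,3^{-(k+1)}$ is admissible at every dimension. Conditioning successively on the stages gives $\mathbb Ee^{\lambda T}\le e^{2\lambda U}$. Markov's inequality yields

$$\Pr\big(T>2U+2\cdot3^{k+1}\ln(1/\delta)\big)\le\delta. \tag{B.2}$$

This argument uses only that a round at dimension $j$ ends its stage with conditional probability at least $p_k(r-j)$.

## C LOWER BOUNDS AND THE VALUE OF FEEDBACK

In each lower bound, we draw $S$ from a stated distribution, give a basis of $S$ independent uniform signs, and use the resulting code state.

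A Clifford setting measures an $n$-dimensional isotropic space $M$. The code state has expectation zero on every string outside $S$. Hence the signed space $S\cap M$ determines the whole outcome distribution, and we may take it to be the reply to the query.

We repeatedly use the following fact, obtained by integrating $\Pr(T>x)$ over $[0,x_0]$:

$$\Pr(T\le\tau)\le(\tau/x_0)^d\ \text{ for all integers }\tau\ge0\quad\Longrightarrow\quad\mathbb ET\ge\frac{d}{d+1}\,x_0. \tag{C.1}$$

An average-case bound implies the same bound for some fixed target.

### C.1 The cost per relation

**Lemma 3.** *Let $S$ be a uniformly random $r$-dimensional isotropic space. Every adaptive policy with Clifford settings satisfies*

$$\Pr(T\le\tau)\le\frac{(\tau2^{-k})^r}{r!}. \tag{C.2}$$

*Proof.* For each pair of spaces $G\subseteq G'$, fix a list of vectors whose classes form a basis of $G'/G$. Given $S$ and the earlier replies, the signs of the listed vectors for $G_{t-1}\subseteq G_t$ are independent fair bits. We may therefore read them from a random tape that is independent of $S$.

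Fix this tape and the policy's randomness. Let $M_t$ be the space measured in round $t$. Since $S\cap M_t=G_t\cap M_t$, each $M_t$ is now a function of $G_1,\dots,G_{t-1}$. We count the chains $G_1\subseteq\dots\subseteq G_\tau$ that can occur and reach dimension $r$.

Suppose that $G=G_{t-1}$ has dimension $j$. Then $G_t/G$ lies in the image of $M_t\cap G^\perp$ in $G^\perp/G$. This image is isotropic, so its dimension is at most $n-j$. The number of possibilities for $G_t$ of dimension $j+d$ is at most

$$\frac{\prod_{i=j}^{j+d-1}(2^{n-i}-1)}{\prod_{i=1}^d(2^i-1)}\le\frac1{d!}\prod_{i=j}^{j+d-1}(2^{n-i}-1).$$

Multiply over the rounds and sum over increments $d_1+\dots+d_\tau=r$. By the multinomial theorem, there are at most

$$\frac{\tau^r}{r!}\prod_{i=0}^{r-1}(2^{n-i}-1)$$

such chains. Every space $S$ completed by time $\tau$ is the last term of one of them.

Counting ordered bases shows that the number of $r$-dimensional isotropic spaces is

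$$\prod_{i=0}^{r-1}\frac{2^{2n-i}-2^i}{2^r-2^i}=\prod_{i=0}^{r-1}\frac{(2^{n-i}-1)(2^{n-i}+1)}{2^{r-i}-1}\ge2^{kr}\prod_{i=0}^{r-1}(2^{n-i}-1).$$

Dividing proves (C.2). □

We have $(r+1)^r/r!=\prod_{i=1}^r(1+1/i)^i\le e^r$, so

$$x_0:=2^k(r!)^{1/r}\ge2^k(r+1)/e.$$

Now (C.1) with $d=r$ gives $\mathbb ET\ge r2^k/e$.

### C.2 The cost of the last relation

Let $S=\langle Z_1,\dots,Z_{r-1},Q\rangle$, where $Q$ is uniform in $\{X,Y,Z\}^{k+1}$ on the last $k+1$ sites. A product setting exposes a relation outside $\langle Z_1,\dots,Z_{r-1}\rangle$ only if its last $k+1$ letters equal $Q$. Until this happens, the replies do not depend on $Q$. Therefore

$$\Pr(T\le\tau)\le\tau\,3^{-(k+1)}. \tag{C.3}$$

By (C.1), $\mathbb ET\ge3^{k+1}/2$. This completes the proof of Theorem 1(b). □

### C.3 Proof of Proposition 1

*Lower bound.* Start from $\langle Z_1Z_2,\dots,Z_{r-1}Z_r,X^{\otimes n}\rangle$. Its $2^{r-1}$ elements outside the span of the $ZZ$ generators have weight $n$, and completion requires exposing one of them.

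Permute the letters $X,Y,Z$ uniformly and independently at each site. This operation is linear and preserves commutation. A fixed setting matches each of the permuted full-weight strings with probability $3^{-n}$. Every nonadaptive policy thus has $\Pr(T\le\tau)\le\tau2^{r-1}/3^n$, and (C.1) gives $\mathbb ET\ge3^n/2^r$.

*Upper bound.* Let $G\subseteq S$ have dimension $j<r$, and let $s$ be uniform. Run step 2 of Algorithm 1, revealing $s_i$ only when site $i$ is selected. Each revealed letter is an allowed choice with conditional probability $2/3$.

With probability $(2/3)^j$ all pivot letters are allowed, and the unrevealed letters are still uniform. By Lemma 2 and (3), the round makes progress with probability at least $(2/3)^j3^{-(k+1)}$. Hence

$$\mathbb ET\le3^{k+1}\sum_{j=0}^{r-1}(3/2)^j\le6\cdot3^n/2^r.\qquad\square$$

### C.4 The converse in Theorem 3

Consider a learner with a budget of $\tau$ settings, under the distribution of Lemma 3 or of Appendix C.2. Condition on $S$, the learner's randomness and all replies.

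If $G_\tau\ne S$, at least two sign assignments remain, and they are equally likely. Their code states are orthogonal, so either output of Theorem 3 is valid for at most one of them. The success probability is therefore at most $\frac12+\frac12\Pr(T\le\tau)$.

Success probability $2/3$ forces $\Pr(T\le\tau)\ge1/3$. Then (C.2) gives $\tau\ge3^{-1/r}x_0\ge r2^k/(3e)$, and (C.3) gives $\tau\ge3^k$. □

## D FINITE-COPY EXTRACTION AND TOMOGRAPHY

Write $S=S(\rho)$. For a signed string $g$, let $\operatorname{err}(g)=(1-\operatorname{Tr}\rho g)/2$ be the probability of the outcome $-1$.

If $g$ and $h$ anticommute, then $(xg+yh)^2=(x^2+y^2)I$ for real $x,y$. It follows that

$$(\operatorname{Tr}\rho g)^2+(\operatorname{Tr}\rho h)^2\le1. \tag{D.1}$$

In particular, strings outside $S^\perp$ have expectation zero.

Set

$$\eta=\frac{\varepsilon^2}{16(k+1)^2},\qquad \kappa=k\eta,\qquad \alpha=\varepsilon2^{-k},\qquad H=\big\lceil2U+2\cdot3^{k+1}\ln(3/\delta)\big\rceil .$$

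Choose $N=O(n+\Lambda/\eta)$ so that

$$H\big(2^{n+1-N}+2^{k+1}e^{-\eta N}\big)\le\delta/3. \tag{D.2}$$

### D.1 Finding $r$ nearly exact relations

Start with $G=0$. In each round, compile a setting $s$ from $G$ and measure $N$ copies. The strings of $M_s$ whose $N$ measured values agree form a subspace, which is found by Gaussian elimination on differences of outcomes. If this subspace is nonzero, add one nonzero element to $G$ with its observed sign. By Lemma 1, that element is independent of $G$.

Abort if $G$ ceases to be isotropic. Otherwise stop when $\dim G=r$, and abort if this has not happened after $H$ rounds.

**Termination.** The computed subspace always contains $S\cap M_s$. Lemma 2 holds for every isotropic $G$, so the argument for (B.2) applies. The round limit causes an abort with probability at most $\delta/3$.

**Soundness.** Condition on the history and the current setting. We bound the probability that some signed string in $M_s$ with error above $\eta$ gives $N$ outcomes $+1$.

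- Strings outside $S^\perp$ have error $1/2$. Together they contribute at most $2^{n+1-N}$.
- The quotient $(M_s\cap S^\perp)/(M_s\cap S)$ embeds as an isotropic subspace of $S^\perp/S$, so its dimension is at most $k$. Multiplying by a correctly signed element of $M_s\cap S$ does not change measured values. The remaining signed strings thus define at most $2^{k+1}$ distinct events, each of probability at most $e^{-\eta N}$.

By (D.2), with probability at least $1-\delta/3$ every added generator has error at most $\eta$. In that case (D.1) shows that the generators commute with one another and with $S$, so isotropy never fails.

Assume from now on that both events hold. Denote the signed generators by $g_1,\dots,g_r$.

**Joint accuracy.** We claim that

$$\operatorname{Tr}(\Pi_G\rho)\ge1-\kappa. \tag{D.3}$$

Call $g_i$ *exceptional* if, ignoring signs, it lies outside $S+\langle g_1,\dots,g_{i-1}\rangle$. Since $S+G$ is isotropic and $\dim S\ge n-k$, at most $k$ generators are exceptional.

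For the analysis, consider a joint measurement of $S$ and all the $g_i$. With probability at least $1-\kappa$, all exceptional generators give $+1$. Every $g_i$ is, up to a fixed sign, a product of exceptional generators and an element of $S$. On this event each $g_i$ therefore takes a fixed value. That value is $+1$, since otherwise $\operatorname{err}(g_i)\ge1-\kappa>\eta$. This proves (D.3).

### D.2 Reading all logical operators with $3^k$ settings

Compute pivots for the final $G$. Let $B$ be the $k$ nonpivot sites, and put $\mathcal A=\langle a_1,\dots,a_r\rangle$.

By Lemma 1, $G\cap\mathcal A^\perp=0$. Since $\dim G=\dim\mathcal A$, the pairing between these spaces is nondegenerate. Every string $Q$ on $B$ thus has a unique lift

$$\overline Q=Q+a(Q)\in G^\perp,\qquad a(Q)\in\mathcal A .$$

The lift is linear and preserves the symplectic form. By dimension, it induces an isomorphism $V_k\to G^\perp/G$.

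Each $\overline Q$ is measured by one of the $3^k$ settings that extend the pivot letters. Measure $O(4^k\Lambda/\varepsilon^2)$ fresh copies in each of these settings. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ we obtain estimates satisfying

$$|c_Q-\operatorname{Tr}\rho\overline Q|\le\alpha\qquad\text{for all }4^k\text{ strings }Q. \tag{D.4}$$

Assume that this event also holds.

### D.3 The two outputs

**The relation space.** Select every nonzero $Q$ with $|c_Q|\ge1-2\kappa-\alpha$, and give $\overline Q$ the sign of $c_Q$. Each selected string has error at most $\kappa+\alpha$.

If $k=0$, nothing is selected. If $k\ge1$, then $\alpha<1/8$ and $\kappa<1/256$. The selected strings then have expectation above $1/\sqrt2$, so they commute by (D.1).

Let $\widehat G$ be generated by $G$ and a maximal independent set of selected strings. This set has at most $k$ members. A union bound gives

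$$\operatorname{Tr}(\Pi_{\widehat G}\rho)\ge1-\kappa-k(\kappa+\alpha)\ge1-\varepsilon^2/16-\varepsilon/2\ge1-\varepsilon .$$

Every $v\in S$ lies in $G^\perp$, so $v=g+\overline Q$ for some $g\in G$ and some $Q$. Because $v$ is exact, (D.3) gives

$$|\operatorname{Tr}\rho\overline Q|=|\operatorname{Tr}\rho g|\ge1-2\kappa.$$

By (D.4), $Q$ is zero or selected. Hence $S\subseteq\widehat G$. The signs agree because $\operatorname{Tr}(\Pi_{\widehat G}\rho)>0$.

**The state.** Compute a Clifford unitary $R$ that maps $g_i$ to $Z_i$ for $i\le r$, and maps the lifts of the single-site $X$ and $Z$ operators on $B$ to the corresponding operators on the last $k$ qubits. These strings are independent and have the required commutation relations, so $R$ exists and can be found in polynomial time (Aaronson & Gottesman, 2004). It is used only in classical computation.

Let $\sigma$ be the marginal of $R\rho R^\dagger$ on the last $k$ qubits. Then $\operatorname{Tr}\sigma Q=\pm\operatorname{Tr}\rho\overline Q$ with known signs. By (D.4), the matrix $2^{-k}\sum_Q\pm c_QQ$ is within $2^{k/2}\alpha$ of $\sigma$ in Frobenius norm.

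Let $\widehat\sigma$ be its Frobenius projection onto the convex set of density matrices. Projection does not increase the distance to $\sigma$, so $\|\widehat\sigma-\sigma\|_1\le2^k\alpha=\varepsilon$. Output

$$\widehat\rho=R^\dagger\big(|0^r\rangle\langle0^r|\otimes\widehat\sigma\big)R .$$

To bound the error, put $\rho'=\Pi_G\rho\Pi_G/\operatorname{Tr}(\Pi_G\rho)$. By (D.3), a purification of $\rho$ and its normalized projection by $\Pi_G$ have squared overlap at least $1-\kappa$. Hence $\frac12\|\rho-\rho'\|_1\le\sqrt\kappa$.

We have $R\rho'R^\dagger=|0^r\rangle\langle0^r|\otimes\sigma'$ for some state $\sigma'$. Taking marginals gives $\frac12\|\sigma-\sigma'\|_1\le\sqrt\kappa$. The triangle inequality now yields

$$\tfrac12\|\widehat\rho-\rho\|_1\le2\sqrt\kappa+\varepsilon/2\le\varepsilon .$$

The three failure probabilities total at most $\delta$. The algorithm uses at most $H+3^k$ settings and $HN+O(12^k\Lambda/\varepsilon^2)$ copies. Its computation consists of binary linear algebra and operations on $2^k\times2^k$ matrices. Together with Appendix C.4, this proves Theorem 3. □

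## E MEASUREMENT ACCESS AND EARLIER GUARANTEES

### E.1 Closest results

| Work | Measurements | Targets | Guarantee |
|---|---|---|---|
| Anonymous (2027) | Adaptive product Pauli | Those meeting the certificates, such as GHZ | Polynomially many settings, against exponentially many uniform ones |
| Arunachalam et al. (2023) | Product Pauli | Quadratic phase states | $O(n)$ settings, $O(n^2)$ copies |
| Chia et al. (2024) | Global Clifford | Nullity $k$ | $O(n2^k)$ settings |
| Cho & Kim (2026) | Depth $O(\log n)$ | Almost all groups with $k=O(\log n)$ | $O(n2^k)$ settings |
| Cho et al. (2026) | Depth $O(\log n)$ | Nullity $k$, worst case | $O(n2^k)$ settings |
| Bittel et al. (2026) | Adaptive global Clifford | Pure, nullity $k$ | $O(n2^k)$ copies at constant accuracy |
| This paper | Adaptive product Pauli | Pure or mixed, nullity $k<n$ | $\Theta((n-k)2^k+3^k)$ settings |

Bittel et al. (2026) need fewer copies than Theorem 3, using entangling measurements. Cho & Kim (2026) prove an $\Omega(2^k)$ copy lower bound for arbitrary single-copy measurements. Lemma 3 is restricted to Clifford settings, but it gains the factor $r$ and allows unlimited copies per setting. Cho and Kim also ask about worst-case adaptive learning and about further restrictions on the measurements. The first output of Theorem 3 solves their group-learning task with single-qubit measurements.

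Product measurements have also been studied for graph states (Ouyang & Tomamichel, 2022; De Francesco, 2026) and for stabilizer codes (Leitch et al., 2026). Goldar et al. (2026) prove an exponential adaptive advantage under Pauli basis measurements for a specially constructed family.

### E.2 Ideas taken from earlier work

Using the verified span as the policy state is the framework of Anonymous (2027). Learning through intersections with random stabilizer bases goes back to Aaronson & Gottesman (2008). Chia et al. (2024, Lemma 7) give the Clifford-basis counterpart of Theorem 2.

The elimination in Algorithm 1 and the lifts in Appendix D.2 are versions of the standard form of a stabilizer code (Gottesman, 1997). Shiraishi et al. (2023) and Mackeprang et al. (2026) study related localization of logical information for known codes.

The hard family in Appendix C.3 extends the GHZ obstruction used by Anonymous (2027) and by Cho & Kim (2026). Both note that feedback resolves the last GHZ relation.

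Reducing tomography to the logical qubits follows Grewal et al. (2025), Leone et al. (2024) and Chia et al. (2024). Performing that step through Pauli measurements on the original state is noted by Cho et al. (2026).

To our knowledge, the exposure bounds (4) and (5), the tight count in Theorem 1, and the single-qubit learner of Theorem 3 are new.
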